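# Counting Rankings for Recursive Hierarchical Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** The summarisation of hierarchical plans with variables relies on a *ranking*, which places every goal above its subgoals and therefore forbids recursion. This paper shows that termination alone supplies a ranking, if ranks may depend on the agent's beliefs. We consider sequential, function-free plan-libraries with quantifier-free conditions and STRIPS actions, executed without failure recovery. Recursion and arities are unrestricted. We prove that such a library terminates from every belief base over every finite set of objects if and only if its goals can be ranked lexicographically by real-weighted counts of tuples of objects. Hence it either loops on some instance or has polynomial decomposition depth on all instances. For tail-recursive libraries we compute the ranking and show that termination is decidable, and EXPTIME-complete for bounded predicate arity. For unrestricted recursion, termination is undecidable. We finish with consequences for abstract planning.

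## 1 INTRODUCTION

This paper determines which recursive hierarchical plans can be ranked. Hierarchical Task Network (HTN) planners and Belief-Desire-Intention (BDI) agents both pursue a goal by repeatedly replacing it with subgoals and actions. To treat a goal as a single abstract step, one needs to know what this process achieves and that it ends.

Building on the propositional work of Clement et al. [8], de Silva, Sardina and Padgham [9] derive preconditions and effects for goals in libraries with first-order variables. Their summaries hold for all belief bases and require no grounding. They assume that each goal has a numerical rank greater than those of its subgoals, and leave recursion for future work. The restriction is substantial, since recursion is the only way for these plans to process an unbounded number of objects.

Olz et al. [13] infer preconditions and effects in the presence of recursion, for ground models. The complexity of HTN planning on a given set of objects is also well understood [1]. Neither tells us whether a first-order library stops on *all* its instances, or how deeply it can recurse if it does. With $n$ objects there are exponentially many belief bases, so one might expect a terminating library to reach exponential depth, and for reasons as intricate as those of an arbitrary program. We show that it cannot. Whenever a library terminates from all belief bases, counting explains why.

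Counting is a familiar way to prove termination. In generalised planning, the Sieve algorithm [17] is complete for a qualitative semantics of given numerical features, and Srivastava [16] gives a stronger sound test for deterministic counters. In graph rewriting, weights and subgraph counts give sufficient criteria [4, 5, 14]. The closest of these to our work is that of Bonfante and Guillaume [4], whose lexicographic weights imply polynomial bounds on derivations. Linear programs indexed by tuples of objects can also be solved [10], but a solution need not describe an execution.

Our concern is the converse direction: when no counting argument exists, we construct a finite instance that loops. The repeated use of linear duality in our algorithm follows zero-cycle detection [11] and the synthesis of multi-dimensional rankings [2]. The construction of the loop uses polynomial orthogonal arrays [6] and a finite-field argument in the spirit of the block-spreading constructions of Wilson [18] and Blanchard [3].

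There are three contributions, all for sequential, function-free libraries with quantifier-free conditions and STRIPS actions, under HTN execution. First, with any recursion and any arities, termination on all finite instances is equivalent to the existence of a counting ranking, and to a polynomial bound on depth (Theorem 3). Second, termination is decidable for tail-recursive libraries, where the ranking can be computed (Theorem 4), and undecidable in general (Theorem 5). Finally, a terminating library can be unfolded, for $n$ objects, into a non-recursive one of size polynomial in $n$, and a similar polynomial bound holds for abstract plans in domains without cycles (Theorems 6 and 7).

## 2 THE HIERARCHICAL FRAMEWORK

We use the sequential fragment of CANPlan [15] studied in [9], which is also a language of totally ordered HTNs.

Fix finitely many predicates, of arity at most $r\ge1$, and a finite set $C$ of constants. A *universe* is a finite set $U\supseteq C$ of objects. A *belief base* $B$ is a set of ground atoms over $U$, and all other atoms are false.

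A *plan-library* $\Pi$ is a finite set of *plan-rules* $e(\bar v):\psi\leftarrow P$. Here $e(\bar v)$ is an *event-goal*, $\psi$ is a *context condition*, and the *body* $P$ is a finite sequence of steps, written *nil* if empty. A step is an action, a belief addition $+b$, a belief deletion $-b$, a test $?\phi$, or a subgoal $!e'(\bar t)$. A rule may have variables that do not occur in its head. Each action has a precondition, an add list and a delete list, whose variables are among its parameters. We regard the actions as part of $\Pi$.

A *configuration* $\langle B,P\rangle$ consists of a belief base and a ground sequence of steps. A *move* processes the first step:

- A test, or an action's precondition, must hold in $B$. Actions and belief operations update $B$ as usual. The step is then removed.
- A subgoal $!e(\bar a)$ is replaced by the body of a ground rule instance over $U$ whose head is $e(\bar a)$ and whose context condition holds in $B$.

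Thus all variables of a rule are bound when it is selected. An *execution* is a finite or infinite sequence of moves over one universe. It is *successful* if it ends with the empty program.

## 3 ASSUMPTIONS

Throughout, terms are variables or constants, and all conditions are quantifier-free. They may use negation, disjunction and equality. Executions are those just defined, so there is no failure recovery and no change by the environment. We do not need the coherence assumption of [9].

Like the summaries of [9], our notion of termination ranges over all belief bases.

**Definition 1 (Termination).** A library *terminates* if there is no infinite execution from $\langle B,!e(\bar a)\rangle$, for any finite universe, belief base $B$ and ground event-goal $e(\bar a)$.

An execution may end by getting stuck. Termination says that a depth-first planner always returns, with either success or failure.

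A recursive goal cannot outrank itself, so we rank a goal together with the beliefs under which it is posted.

**Definition 2 (Child).** A *call* is a pair $(B,e(\bar a))$. The call $(B',e'(\bar a'))$ is its *child* if there is a ground rule instance
$$e(\bar a):\psi\leftarrow P;\ !e'(\bar a');\ P'$$
such that $B\models\psi$ and $P$ has a successful execution from $B$ to $B'$. A *branch* is a sequence of calls, each a child of the preceding one.

A library terminates exactly when it has no infinite branch. Indeed, an infinite branch spells out an infinite execution. Conversely, in an infinite execution of a call, some subgoal in the selected body starts and never finishes, and we can repeat the argument with that child.

One further assumption is used only where stated.

**Definition 3 (Tail Recursion).** A library is *tail-recursive* (cf. [1]) if its event-goal symbols can be given natural-number *levels* such that every subgoal in a body has a smaller level than the head, except that a subgoal in the last position may have an equal level.

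Without the exception, this is the ranking assumption of [9].

## 4 COUNTING INFORMATION

The only property of the child relation that we need is that it ignores irrelevant objects. We isolate this property so that it can be reused.

**Definition 4 (Local System).** Fix finitely many *control symbols*, of arity at most $k$. A *state* over $U$ is a pair $(B,q(\bar a))$, with $q$ a control symbol and $\bar a$ a tuple from $U$. A *local system* is a set of *transitions* $s\to s'$, each between states over a common universe, that is closed under two operations:

1. *renaming* the objects bijectively, fixing the constants;
2. *extension*, which adds new objects to the universe and adds to both belief bases the same set of atoms, each mentioning a new object.

The system is *finitely generated* if it is the closure of a finite set of transitions. A *run* is a sequence of consecutive transitions over one universe. A *cycle* is a nonempty finite run that ends in its first state.

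Every move reads and changes only atoms that occur in the ground step or rule instance concerned. Executions therefore survive renaming and extension. So the child relation of any library is a local system, with the event-goal symbols as control symbols. It need not be finitely generated, because the program $P$ in Definition 2 can change arbitrarily many atoms.

Write $\mathrm{tp}_B(\bar c)$ for the *atomic type* of $\bar c$, which records the equalities and atoms of $B$ that hold among $\bar c$ and the constants.

**Definition 5 (Counting Ranking).** A *counting function of width $m$* has the form
$$f(B,q(\bar a))=\sum_{i=0}^{m}\ \sum_{\bar c\in U^i} w\big(q,\mathrm{tp}_B(\bar a\,\bar c)\big),$$
where the real weights $w$ do not depend on $U$. A *counting ranking* for a local system is a finite list of counting functions whose value decreases lexicographically along every transition. A counting ranking for a library is one for its child relation.

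For example, the number of pairs $(x,y)$ with $\mathit{done}(x)\wedge\mathit{link}(x,y)$ is a counting function. A ranking in the sense of [9] is a single counting function of width zero that depends only on $q$.

**Theorem 1.** *If a local system has a counting ranking of width $m$, then its runs over $n$ objects have length $O(n^c)$. The exponent $c$ depends only on $m$, $k$, the predicates and the constants.*

*Proof.* Let $T$ be the number of atomic types of tuples of length at most $k+m$. The value of the ranking at a state is determined by its control symbol and by $T$ counts, each between $0$ and $n^m$. It therefore takes $O((n^m+1)^T)$ values, and a run cannot repeat a value. ∎

For each $n$, numbering these values in increasing order gives polynomially bounded natural-number ranks.

## 5 EXTRACTING RANKINGS

We construct a ranking one component at a time. Each component discards the transitions on which it decreases. The remaining transitions preserve more distinctions between objects, and the next component can use those distinctions.

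Fix distinct non-constant objects $\bar h=h_1,\dots,h_\ell$, and let $H=C\cup\{h_1,\dots,h_\ell\}$. For the moment, consider only universes containing $H$. A state $(B,q(\bar a))$ is *at home* if all objects of $\bar a$ lie in $H$.

An *outer tuple* $\bar b$ is a sequence of at most $r$ distinct objects outside $H$. In a state $s=(B,q(\bar a))$:

- The *view* of $\bar b$ is $(q,\mathrm{tp}_B(\bar h\,\bar a\,\bar b))$. The view of the empty tuple is the *node* of $s$.
- The *colour* of a nonempty $\bar b$ is the set of atoms of $B$ whose objects outside $H$ are exactly those of $\bar b$, with each $b_i$ replaced by the placeholder $i$.

There are finitely many views and colours. Given a set $E$ of transitions, let $\sim_E$ be the least equivalence on views such that every transition in $E$ keeps the view of every outer tuple in its class. Let $\kappa_E(s,\bar b)$ list the classes of the views of all proper subsequences of $\bar b$, including the empty one. No transition in $E$ changes this list.

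**Definition 6 (Profile).** The *profile* of a state $s$ is the integer vector
$$\mathrm{prof}_E(s)=[\mathrm{node}(s)]+\sum_{\bar b}\big[\kappa_E(s,\bar b),\ \mathrm{colour}(s,\bar b)\big],$$
where $\bar b$ ranges over nonempty outer tuples and brackets denote unit vectors. The *net change* of $\tau:s\to s'$ is $\delta_E(\tau)=\mathrm{prof}_E(s')-\mathrm{prof}_E(s)$.

> **Algorithm 1** $\mathsf{Prune}(\Sigma,\ell)$
>
> 1. Let $E$ contain the transitions of $\Sigma$ whose universe contains $H$. Let $F$ be the empty list.
> 2. While some linear functional $w$ satisfies $w(\delta_E(\tau))\le0$ for all $\tau\in E$, strictly for at least one:
>    - append the function $w\circ\mathrm{prof}_E$ to $F$;
>    - replace $E$ by $\{\tau\in E: w(\delta_E(\tau))=0\}$.
> 3. Return $(E,F)$.

> **Algorithm 2** $\mathsf{Rank}(\Sigma)$
>
> 1. For $\ell=0,\dots,k$, let $(E_\ell,F_\ell)=\mathsf{Prune}(\Sigma,\ell)$.
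> 2. If a transition in some $E_\ell$ starts at home, return "cycle".
> 3. Pad the lists $F_\ell$ with zero functions to a common length. Return the list $s\mapsto\sum_{\ell}\sum_{\bar h}F_\ell(s;\bar h)$.

In the last line, $\bar h$ ranges over the $\ell$-tuples of distinct non-constant objects in the universe of $s$, and $F_\ell(s;\bar h)$ is the value of $F_\ell$ with these objects playing $h_1,\dots,h_\ell$. For an arbitrary local system the algorithms are mathematical constructions. They are effective when finitely many generators are given.

### 5.1 An illustrative example

Consider a rover that surveys sites and maintains radio links between them:
$$
\begin{array}{ll}
R_0 & \mathit{survey}:\mathit{true}\leftarrow \mathit{nil}\\
R_1 & \mathit{survey}:\neg\mathit{done}(X)\leftarrow +\mathit{done}(X);\ !\mathit{survey}\\
R_2 & \mathit{survey}:\mathit{done}(X)\wedge\mathit{link}(X,Y)\leftarrow -\mathit{link}(X,Y);\ !\mathit{survey}\\
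R_3 & \mathit{survey}:\neg\mathit{done}(X)\wedge\neg\mathit{link}(X,Y)\leftarrow +\mathit{link}(X,Y);\ !\mathit{survey}
\end{array}
$$

At first, $R_1$ puts finished and unfinished sites in one class, so the effects of $R_2$ and $R_3$ on links between distinct sites cancel. Counting unfinished sites discards $R_1$. The two kinds of site then fall into different classes, and the cancellation disappears. A counting ranking is
$$\big(\ \#\{x:\neg\mathit{done}(x)\},\quad \#\{(x,y):\mathit{done}(x)\leftrightarrow\mathit{link}(x,y)\}\ \big).$$

Now add a rule $R_4$ with context $\mathit{done}(X)\wedge\neg\mathit{done}(Y)\wedge\mathit{link}(X,Y)$, which deletes that link, moves $\mathit{done}$ from $X$ to $Y$, and recurses. The classes no longer separate. From $\{\mathit{done}(a),\mathit{link}(a,b),\mathit{link}(b,a)\}$, the instances $R_4(a,b)$, $R_3(a,b)$, $R_4(b,a)$, $R_3(b,a)$ form a cycle.

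For a library that is not tail-recursive, take $\mathit{scan}:\mathit{true}\leftarrow\mathit{nil}$ and
$$\mathit{scan}:\neg\mathit{busy}(X)\leftarrow+\mathit{busy}(X);\ !\mathit{scan};\ !\mathit{scan};\ -\mathit{busy}(X).$$
Successful executions restore the belief base, so the number of objects that are not busy is a counting ranking. Branches have linear length, although executions can have exponential length.

### 5.2 Soundness and Completeness

We first analyse the algorithms on arbitrary local systems. The difficult claim is that the answer "cycle" is always correct. The lemmas that establish it are proved in the Appendix.

**Theorem 2.** *On every local system $\Sigma$, Algorithm 2 finishes after finitely many rounds. If it returns "cycle", then $\Sigma$ has a cycle. Otherwise it returns a counting ranking of width $k+r$. If $\Sigma$ is given by finitely many generators, the algorithm is effective and the weights can be chosen to be integers.*

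*Proof.* The set $E$ is always closed under extension and under renamings that fix $H$. This holds initially, and it persists because these operations preserve $\delta_E$. In particular, after an extension, a tuple containing a new object keeps both its colour and its list $\kappa_E$, so it contributes nothing to the net change.

As $E$ shrinks, $\sim_E$ can only become finer, which can happen finitely often. While $\sim_E$ stays the same, so does the profile, and each round reduces the dimension of the span of the net changes. Hence the loop ends.

Suppose that a surviving transition starts at home. By Lemma 3 there is a balanced rewrite, each application of which is carried out by a nonempty run of $\Sigma$ that restores the control term and the atoms over $H$. By Lemma 7, some nonempty sequence of applications returns to its starting point. This gives a cycle of $\Sigma$.

Otherwise, take any transition of $\Sigma$, any $\ell$ and any $\bar h$. The components of $F_\ell(\,\cdot\,;\bar h)$ are unchanged by this transition up to the round in which it is discarded, and the component for that round decreases. If it is never discarded, all components are unchanged. So every summand in line 3 is lexicographically non-increasing. When $\bar h$ enumerates the non-constant arguments of the source state, the transition starts at home and is discarded. That summand decreases, and therefore so does the sum.

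The view of an outer tuple determines its colour and the views of its subsequences. Each component of the sum is thus a counting function, over tuples $\bar h\,\bar b$ of length at most $k+r$.

Finally, suppose $\Sigma$ is finitely generated. We obtain finitely many generators for the initial $E$ by identifying objects of the given generators with the $h_i$ in all possible ways, and adding the missing $h_i$ by extension. To compute $\sim_E$, it suffices to inspect extensions of generators by at most $r$ objects. The loop condition asks for $w$ that is non-positive on each generator's net change and at most $-1$ on their sum. This is a rational linear program, and a solution can be scaled to integers. Each round removes at least one generator. ∎

Our main result follows. It places no restriction on recursion.

**Theorem 3.** *For every plan-library $\Pi$ as in Sections 2 and 3, the following are equivalent.*

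1. *$\Pi$ terminates.*
2. *$\Pi$ has a counting ranking.*
3. *There is a polynomial $D$ such that every branch over at most $n$ objects has at most $D(n)$ calls.*

*The degree of $D$ can be bounded in terms of the predicates, the constants and the largest arity of an event-goal, independently of the rules.*

*Proof.* If $\Pi$ terminates, its child relation has no cycle, so Theorem 2 gives a counting ranking of width $k+r$. Theorem 1 shows that (2) implies (3), and this width gives the claim about the degree. Condition (3) excludes infinite branches and so implies (1). ∎

For tail recursion, the result becomes effective and bounds whole executions.

**Theorem 4.** *Termination of tail-recursive libraries is decidable in doubly exponential time. It is EXPTIME-complete for every fixed bound $r\ge1$ on predicate arity. If such a library terminates, a counting ranking with integer weights can be computed, and the executions of its event-goals have length polynomial in the number of objects.*

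*Proof.* A program reached from one subgoal in one or more moves is a concatenation of nonempty suffixes of ground bodies, whose heads have strictly increasing levels. This follows by induction on moves: a subgoal of equal level is the last step of its suffix, which disappears when the subgoal is expanded. Such programs have size polynomial in $|\Pi|$.

Take as control symbols the shapes of these concatenations and of single subgoals, where a shape is obtained by erasing all arguments. The moves form a local system. It is generated by the moves whose universe consists of the constants and the objects in the program and selected rule instance.

This system has a cycle exactly when $\Pi$ does not terminate. An infinite execution over a finite universe repeats a configuration. Conversely, an infinite execution of a finite program contains an infinite execution of one of its subgoals.

Apply Theorem 2. The number $k$ and the sizes of the generators' universes are polynomial in $|\Pi|$. For fixed $r$, there are exponentially many generators, views, profile coordinates and rounds. Without a bound on $r$, these numbers are at most doubly exponential. Linear programming takes polynomial time, which gives both upper bounds.

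If there is no cycle, Theorem 1 bounds the length of executions. To rank a call $(B,e(\bar a))$, use the level of $e$, followed by the computed ranking of $\langle B,!e(\bar a)\rangle$. A child either has a smaller level, or is the entire remaining program after one or more moves. In both cases the rank decreases.

For hardness, recall that EXPTIME equals alternating polynomial space [7]. From an input to a clocked alternating machine with binary branching, we can build in polynomial time a number $d$, a $d$-bit number $g$, and a propositional formula $\Gamma(u,v,w)$ on three $d$-bit numbers, with two properties. First, $\Gamma$ implies $v,w<u$. Second, the input is accepted exactly when $g$ is *derivable*, where $0$ is derivable, and $u$ is derivable if $\Gamma(u,v,w)$ holds for some derivable $v,w$. To do so, encode configurations by nonzero numbers with a decreasing clock in the leading bits. Let $(v,w)$ be $(0,0)$ for an accepting configuration, a successor and $0$ for an existential one, and the two successors for a universal one.

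Use $d$ unary predicates to give each object $X$ a value $\mathit{val}(X)$. A subgoal with two rules can set one bit arbitrarily, so $d$ subgoals can guess a value. Add the rules
$$
\begin{aligned}
\mathit{go}&:\mathit{val}(X)=0\leftarrow \text{write } g\text{ on }X;\ !\mathit{go}\\
\mathit{go}&:X,Y,Z\text{ distinct}\wedge\mathit{val}(Y)=\mathit{val}(Z)=0\leftarrow\text{guess }\mathit{val}(Y),\mathit{val}(Z);\\
&\qquad ?\Gamma(\mathit{val}(X),\mathit{val}(Y),\mathit{val}(Z));\ \text{write }0\text{ on }X;\ !\mathit{go}.
\end{aligned}
$$

If $g$ is derivable, start with sufficiently many objects of value $0$, write $g$, and follow a derivation. This restores the initial belief base and gives a cycle.

If $g$ is not derivable, the first rule increases the number of objects with underivable values, and a completed use of the second never decreases it. So the first rule is used finitely often. Each completed use of the second decreases $\sum_X3^{\mathit{val}(X)}$. The library therefore terminates exactly when the input is rejected, and EXPTIME is closed under complement. ∎

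Beyond tail recursion, a terminating library still has a counting ranking, but we cannot decide whether a given library has one.

**Theorem 5.** *Termination is undecidable, even for libraries with one unary and one binary predicate and at most one recursive subgoal in each body.*

*Proof.* Take a two-counter machine whose instructions increment a counter, decrement a positive counter, or test a counter for zero. It is undecidable whether the machine reaches a state $q_f$ from $(q_0,0,0)$ [12].

Use a constant $0$, and abbreviate $\neg\mathit{used}(T)\wedge T\ne0$ by $\mathit{new}(T)$. Include the rule $s_{q_0}(X,Y):X=0\wedge Y=0\leftarrow\mathit{nil}$. For an increment, decrement or zero test of the first counter leading from $q$ to $q'$, include respectively
$$
\begin{aligned}
s_{q'}(T,Y)&:\mathit{new}(T)\leftarrow+\mathit{used}(T);\ !s_q(X,Y);\ +\mathit{succ}(X,T),\\
s_{q'}(X,Y)&:\mathit{new}(T)\wedge\neg\mathit{succ}(X,Z)\leftarrow+\mathit{used}(T);\ !s_q(Z,Y);\ ?\mathit{succ}(X,Z),\\
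s_{q'}(X,Y)&:\mathit{new}(T)\wedge X=0\leftarrow+\mathit{used}(T);\ !s_q(X,Y).
\end{aligned}
$$
Treat the second counter symmetrically. Add a goal $\mathit{clean}$ that either stops, or deletes a true atom and calls itself. Finally, add
$$\mathit{main}:\mathit{true}\leftarrow\ !s_{q_f}(X,Y);\ !\mathit{clean};\ !\mathit{main}.$$
All executions of $\mathit{clean}$ are finite. So are those of each $s_q$, since every recursive call marks another object.

A successful execution of $s_{q_f}$ evaluates all its context conditions before changing any $\mathit{succ}$ atom. The objects chosen for $T$ are pairwise distinct and differ from $0$. Give $0$ the value zero, and when $+\mathit{succ}(X,T)$ is executed, give $T$ the value of $X$ plus one.

By induction from the innermost call, whenever $s_q(X,Y)$ finishes, $X$ and $Y$ have values, and the machine can reach $q$ with these values in its counters. The only nontrivial case is decrement. There $\mathit{succ}(X,Z)$ was initially false and is now true. It was therefore added by an increment, so the value of $Z$ is one more than that of $X$.

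Thus, if the machine cannot reach $q_f$, then $\mathit{main}$ never finishes its first subgoal and the library terminates. If it can, start from the empty belief base with enough objects. Simulate its computation using a fresh $T$ for each instruction, and let $\mathit{clean}$ delete everything. This can be repeated forever. ∎

## 6 AN APPLICATION TO PLANNING

In [9], a classical planner proposes a plan made of actions and event-goals. When the summaries cannot certify the plan, an HTN planner searches for a successful decomposition. Theorem 3 bounds the cost of this search for every terminating library. It also shows how to restore the no-recursion assumption of [9] once the number of objects is bounded.

**Theorem 6.** *Fix a terminating library $\Pi$.*

1. *For each $n$ there is a non-recursive library of size polynomial in $n$ in which every event-goal of $\Pi$ has the same successful executions over at most $n$ objects, up to the names of event-goals.*
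2. *Given a universe, a belief base, a ground program and a ground goal condition, deciding whether some successful execution achieves the goal is in PSPACE. It is in NP if $\Pi$ is tail-recursive.*

*Proof.* For (1), make copies $e^0,\dots,e^{D(n)}$ of each event-goal symbol. Give $e^0$ no rules. Give $e^{i+1}$ the rules of $e$, with superscript $i$ on every subgoal. By Theorem 3, $e^{D(n)}$ can follow every execution of $e$. The converse follows by erasing superscripts.

For (2), guess an execution one move at a time. The belief base has polynomial size because $\Pi$ is fixed. The remaining program consists of part of the input and at most $D(n)$ suffixes of bodies. Nondeterministic polynomial space, which equals PSPACE, therefore suffices. In the tail-recursive case the entire execution has polynomial length by Theorem 4. ∎

We can also bound the abstract plans themselves. Call an executed step *productive* if it ends in a different belief base from the one in which it began.

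**Theorem 7.** *Fix a library, terminating or not, and a finite set $O$ of its actions and event-goals. Consider successful executions of plans made of ground instances of $O$, in which every step of the plan is productive. Exactly one of the following holds.*

1. *Over some finite universe, such an execution of a nonempty plan returns to its initial belief base.*
2. *The lengths of these plans are bounded by a polynomial in the number of objects.*

*If $O$ contains only actions, it is decidable which case holds.*

*Proof.* Use one control symbol of arity zero. Put $B\to B'$ when $B\ne B'$ and some ground instance from $O$ has a successful execution from $B$ to $B'$. This is a local system, and it is finitely generated if $O$ contains only actions. A cycle gives (1) and, by repetition, excludes (2). If there is no cycle, Theorems 1 and 2 give (2). Theorem 2 also gives decidability. ∎

In particular, every lifted STRIPS domain, with negative preconditions allowed, either has a nontrivial cycle in the state space of some instance or has only polynomially long paths of productive actions.

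## 7 DISCUSSION & FUTURE WORK

We have shown that, in the sequential, function-free and quantifier-free setting, a library can be ranked by counting exactly when it terminates. This addresses the ranking assumption of [9]. It does not establish coherence, nor does it make the computation of must literals complete.

Quantifying over all belief bases is essential. A tail-recursive library can count in binary along a chain of $n$ objects, reaching exponential depth and then stopping. Theorem 3 says that every such library must loop on some other belief base, however its quantifier-free guards are written. If context conditions could use universal quantifiers, they could check that the chain is well formed, and the theorem would fail. For the same reason, a reported cycle may involve a belief base that the designer considers illegal.

Our construction can produce very large looping instances, and the polynomial bounds are not claimed to be tight. It would be useful to bound the smallest looping instance, to compute the exact degree for tail-recursive libraries, and to identify constraints on legal belief bases under which counting remains complete.

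## Appendix

We prove that the answer "cycle" in Algorithm 2 is correct. Lemmas 1–3 extract a single transformation whose effects cancel when counted. Lemmas 4–7 arrange copies of it so that its effects cancel on every individual atom.

**Lemma 1.** *Let $Z\subseteq\mathbb Z^d$, and suppose every linear functional that is non-positive on $Z$ vanishes on $Z$. For each integer vector $z$ in the span of $Z$, there is an integer $\lambda\ge1$ such that $-\lambda z$ is the sum of a finite multiset from $Z$.*

*Proof.* A convex cone that is a proper subset of a finite-dimensional space lies in a closed half-space through the origin. Hence the cone generated by $Z$ is its whole span, and $-z$ is a non-negative combination of finitely many elements of $Z$. The coefficients solve a rational system of linear constraints, so they can be chosen rational. Clear denominators. ∎

**Lemma 2.** *Let $E$ be closed under extension and renamings that fix $H$. Suppose one $E$-run ends, and another begins, with outer tuples having the same view. Then renamed and extended copies of the runs can be concatenated, with these tuples identified. The net changes of the runs add.*

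*Proof.* Rename the second run so that its initial control arguments and its tuple coincide with those at the end of the first. Make all its other objects outside $H$ new. Since the views agree, the two belief bases at the junction agree on the shared objects. Extend each run by the other's unshared objects, and by the atoms at the junction that mention them. The runs now meet in the same state. These operations preserve net changes, as shown in the proof of Theorem 2. ∎

We call this *gluing*. It applies in particular to the empty tuple, whenever two nodes agree.

For the rest of the Appendix, $H$ is fixed. A *structure* on a finite set $V$ disjoint from $H$ is a set of atoms over $H\cup V$, each mentioning an object of $V$. The *colour* of a nonempty $S\subseteq V$ consists of the atoms whose objects outside $H$ are exactly $S$. A structure is thus an independent choice of a colour for each $S$, and sets with more than $r$ objects have empty colour.

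Tuples have distinct entries from $V$. The *type* of a tuple is the structure induced on it, with its entries replaced by their positions. A type consists of the tuple's colour and its *boundary*, which comprises the colours of its proper subsets.

**Definition 7 (Balanced Rewrite).** A *rewrite* $\rho$ is a pair $(A,A')$ of structures on one set. To *apply* it to a structure is to replace an induced copy of $A$ by the corresponding copy of $A'$, leaving all other atoms unchanged.

Let $\sim$ be the least equivalence on types of length at most $r$ such that no application, in any structure, changes the class of any tuple. Let $\kappa(\bar b)$ list the classes of the nonempty proper subsequences of $\bar b$. The rewrite is *balanced* if, for each $1\le j\le r$, the multiset of pairs $(\kappa(\bar b),\mathrm{colour}(\bar b))$ over all $j$-tuples is the same in $A$ and $A'$.

The relation $\sim$ respects permutations of positions. We may therefore say that a *set* has equivalent types in two structures.

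**Lemma 3.** *Suppose Algorithm 1 returns a set $E$ containing a transition that starts at home, at node $\nu$. Then there is a balanced rewrite, every application of which is carried out by a nonempty $E$-run from $\nu$ to $\nu$.*

*Proof.* Since the loop has ended, Lemma 1 applies to the net changes of $E$. Form a graph on the nodes, with an arc for each transition. Every transition belongs to a finite multiset with total net change zero. By the node coordinates, this multiset enters and leaves each node equally often, so every arc lies on a closed walk. The connected component $G$ of $\nu$ is therefore strongly connected.

Call a finite $E$-run from $\nu$ to $\nu$ a *tour*. Because $\nu$ is at home, a tour restores the ground control term and the atoms over $H$. Views at $\nu$ can thus be identified with types. By gluing, any walk in $G$ is realised by a run with the same total net change.

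Let $\approx$ be the equivalence on types generated by the pairs $(t,t')$ such that some tour takes a tuple from $t$ to $t'$. We claim that $\approx$ agrees with $\sim_E$ at $\nu$. Clearly it is contained in $\sim_E$. For each view $u$ at a node of $G$, gluing with walks from and to $\nu$ provides a run taking some type $\mathrm{in}(u)$ to $u$, and a run taking $u$ to some type $\mathrm{out}(u)$. If a transition takes $u$ to $u'$, gluing gives tours from $\mathrm{in}(u)$ to both $\mathrm{out}(u)$ and $\mathrm{out}(u')$. Hence $u\sim_Eu'$ implies $\mathrm{out}(u)\approx\mathrm{out}(u')$. For $u$ at $\nu$ we also have $u\approx\mathrm{out}(u)$, which proves the claim.

There are finitely many generating pairs $(t,t')$. Glue one tour for each, sharing only $H$, to obtain a tour $N$ that realises all of them. Let $N_0$ be a nonempty tour visiting every node of $G$. By Lemma 1, some multiset $Z$ of transitions has net change $-\lambda(\delta_E(N)+\delta_E(N_0))$, with $\lambda\ge1$. Transitions inside and outside $G$ affect disjoint coordinates, because $\kappa_E$ includes the class of the node. We may therefore assume that $Z$ lies inside $G$.

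The multiset $Z$ enters and leaves each node equally often. Together with $\lambda$ copies of the transitions of $N_0$, it forms a connected Eulerian multigraph. An Euler circuit from $\nu$ is realised by a tour. Glue this tour to $\lambda$ copies of $N$, again sharing only $H$. The result is a nonempty tour $M$ with net change zero.

Let $A$ and $A'$ be the first and last structures of $M$. Each application of $(A,A')$ is carried out by a renamed extension of $M$, so $\sim$ is contained in $\approx$. Since $M$ realises every generating pair, the two relations coincide. The equation $\delta_E(M)=0$ now says that $(A,A')$ is balanced. ∎

Fix a balanced rewrite $\rho$. A *derivation* is a finite sequence of applications of $\rho$ to a structure. It can be *replayed* on any induced copy of its first structure. Every derivation preserves the multisets in Definition 7: for each application, tuples inside the rewritten copy are covered by balance, and all other tuples keep both their colour and their list $\kappa$.

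**Definition 8 (Closed Derivation).** A derivation is *$j$-closed* if it restores the colour of every set with fewer than $j$ objects. One derivation *extends* another if it begins by replaying it. Write $\mathrm{Ext}(j)$ for the statement that every derivation extends to a $j$-closed one.

We shall prove $\mathrm{Ext}(j)$ by induction. In the next three lemmas, $1\le j\le r$. The first says that small sets can be recoloured temporarily, at a bounded cost per set.

**Lemma 4.** *Assume $\mathrm{Ext}(j)$. Let $X,Y$ be structures on $W$. Let $\mathcal S$ be a family of nonempty subsets of $W$ of size less than $j$, closed under nonempty subsets, each having equivalent types in $X$ and $Y$.*

*After adding suitable helper objects and atoms mentioning them to $X$, there is a derivation, the conversion, that gives each member of $\mathcal S$ its colour in $Y$. After the conversion and any $j$-closed derivation inside $W$, a further derivation, the restoration, makes the whole sequence $j$-closed.*

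*Conversion and restoration change no colour of a subset of $W$ outside $\mathcal S$. They change the colours of $O(|\mathcal S|)$ sets in all, with a constant depending only on $\rho$ and the vocabulary.*

*Proof.* For types of length less than $j$, write $t\Rightarrow t'$ if some derivation takes a tuple from $t$ to $t'$. This relation is reflexive. It is transitive, since two derivations can be overlapped in just the tuple concerned, as in Lemma 2. It is symmetric by $\mathrm{Ext}(j)$. Hence it equals $\sim$.

For each such pair $t\sim t'$ we can therefore use $\mathrm{Ext}(j)$ to fix a $j$-closed derivation in two parts. Its first part takes a distinguished tuple from $t$ to $t'$, and its second takes it back. Call this a *gadget*, and its other objects *helpers*. There are finitely many gadgets.

Process the sets $S\in\mathcal S$ in non-increasing order of size. Applications preserve classes, so the current type of $S$ is equivalent to its type in $Y$. Run the first part of the appropriate gadget on $S$, with private helpers. The atoms that it needs involving these helpers are placed in the initial structure, where no other gadget touches them. Within $W$, this changes only subsets of $S$. No later set contains $S$, so $S$ keeps its new colour.

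For the restoration, run the second parts in reverse order. Each gadget finds its set and helpers as its first part left them. This is because the intervening derivation inside $W$, and all later gadgets, have restored every subset of $W$ of size less than $j$. Each gadget is $j$-closed and of bounded size, which gives the remaining claims. ∎

For a $j$-closed derivation $M$, let $v(M)$ record the change in the number of $j$-tuples of each type. Balance controls only the classes in a boundary, whereas $v(M)$ distinguishes the boundaries themselves. The next lemma closes this gap.

**Lemma 5.** *Assume $\mathrm{Ext}(j)$. Every $j$-closed derivation extends to a $j$-closed derivation $M$ with $v(M)=0$.*

*Proof.* For a type $t$ of length less than $j$, let $\mathrm{Col}(t)$ be the set of colours of types equivalent to $t$. We first show that
$$\kappa(t')=\kappa(t)\ \text{ and }\ \mathrm{colour}(t')\in\mathrm{Col}(t)\quad\Longrightarrow\quad t'\sim t.\tag{1}$$
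Choose $t''\sim t$ with the colour of $t'$. Applications preserve $\kappa$, so $\kappa(t'')=\kappa(t)=\kappa(t')$. Lemma 4, applied to the nonempty proper subsets, converts $t''$ into $t'$. This proves (1).

Now let $M$ be any $j$-closed derivation, from $X$ to $X'$, on $V=\{1,\dots,K\}$. Assume $K\ge j$, since otherwise $v(M)=0$.

*Averaging over boundaries.* Form a random structure $L$ from $X$ by recolouring every set of size less than $j$, independently and uniformly from $\mathrm{Col}(t)$, where $t$ is its type in $X$. By (1) and induction on size, each such set has equivalent types in $L$ and $X$. Write $\partial_L\bar b$ for the boundary of $\bar b$ in $L$, and put
$$v(M,L)=\sum_{\bar b}\Big([\partial_L\bar b,\ \mathrm{colour}_{X'}(\bar b)]-[\partial_L\bar b,\ \mathrm{colour}_X(\bar b)]\Big),$$
summing over $j$-tuples. The outcome $L=X$ has positive probability, and $v(M,X)=v(M)$ because $M$ is $j$-closed.

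The distribution of $\partial_L\bar b$ depends only on $\kappa(\bar b)$. Since $M$ preserves each $\kappa(\bar b)$ and the multiset of pairs $(\kappa,\mathrm{colour})$, we obtain
$$\mathbb E\,v(M,L)=0.\tag{2}$$

*Approximating each outcome.* Fix an outcome $L$ and a prime field $\mathbb F$ with more than $K$ elements. Let $W=V\times\mathbb F$. Each polynomial $p$ of degree less than $j$ defines a *block* $\{(i,p(i)):i\in V\}$. There are $|\mathbb F|^j$ blocks, and any two share fewer than $j$ objects.

Let $\mathcal S$ contain the nonempty subsets of $W$ of size less than $j$ that project injectively to $V$. Then $|\mathcal S|=O(|\mathbb F|^{j-1})$. Give each member of $\mathcal S$ the colour of its projection in $L$. Give each subset of a block of size at least $j$ the colour of its projection in $X$. Leave the other colours empty.

Use Lemma 4 to convert the colours on $\mathcal S$ to those projected from $X$. Every block is now a copy of $X$. Replay $M$ on each block in turn. This is possible because each replay restores all sets that its block shares with other blocks. Then perform the restoration.

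The resulting derivation $M_{\mathbb F}$ is $j$-closed. Each block contributes $v(M,L)$ to its change, and the gadgets affect $O(|\mathcal S|)$ other tuples. Thus
$$v(M_{\mathbb F})=|\mathbb F|^j\,v(M,L)+O(|\mathbb F|^{j-1}).\tag{3}$$

*Exact cancellation.* Let $w$ be a linear functional that is non-positive on the vectors $v$ of all $j$-closed derivations. Dividing (3) by $|\mathbb F|^j$ and letting $|\mathbb F|$ grow shows that $w(v(M,L))\le0$ for every outcome $L$. By (2), all these numbers are zero. In particular, $w(v(M))=0$.

As $M$ was arbitrary, Lemma 1 applies to these vectors. Given a $j$-closed derivation $M_0$, there are therefore $\lambda\ge1$ and $j$-closed derivations $M_1,\dots,M_s$ with
$$\lambda v(M_0)+v(M_1)+\dots+v(M_s)=0.$$
Run $\lambda$ copies of $M_0$ and then $M_1,\dots,M_s$, on disjoint sets of objects. The result is $j$-closed. A $j$-tuple meeting several of these sets ends with its original type, so the vectors $v$ add up to zero. ∎

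It remains to pass from restoring the *number* of tuples of each type to restoring each tuple.

**Lemma 6.** *Every $j$-closed derivation $M$ with $v(M)=0$ extends to a $(j+1)$-closed derivation.*

*Proof.* Let $M$ lead from $X$ to $X'$ on $V=\{1,\dots,K\}$. If $K<j$, it is already $(j+1)$-closed, so assume $K\ge j$. For a permutation $\pi$ of $V$, write $M_\pi$, $X_\pi$ and $X'_\pi$ for the renamed copies.

*A schedule.* Fix $J\subseteq V$ with $|J|=j$. As $\pi$ varies, the preimage of the increasing enumeration of $J$ runs through every $j$-tuple equally often. Since $v(M)=0$, the restrictions $X_\pi|_J$ and $X'_\pi|_J$ form the same multiset. There is therefore a bijection $\sigma_J$ on the set of permutations of $V$ such that
$$X'_\pi|_J=X_{\sigma_J(\pi)}|_J\qquad\text{for all }\pi.\tag{4}$$
Because $M$ is $j$-closed, the boundary of $X_\pi|_J$ is constant along each orbit of $\sigma_J$. Choose $R\ge1$ such that $\sigma_J^R$ is the identity for every $J$.

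A *batch* is a pair $(u,\pi)$ with $0\le u<R$, and $u$ is its *round*. The batch assigns a *label* to every nonempty $I\subseteq V$ of size at most $j$. If $|I|<j$, the label is the colour of $I$ in $X_\pi$. If $|I|=j$, it is the permutation $\sigma_I^{-u}(\pi)$.

*The objects.* Take a prime field $\mathbb F$ larger than $K$, $\binom Kj$, the number of batches, and the number of possible labels of any $I$. Encode the batches injectively in $\mathbb F$, and do the same for the labels of each $I$.

The new objects are the triples $(i,x,z)$, where $i\in V$, $z\in\mathbb F$, and $x$ assigns a value $x(I)\in\mathbb F$ to each $I\subseteq V$ with $i\in I$ and $|I|\le j$. A *transversal over $I$* contains one object $(i,x_i,z_i)$ for each $i\in I$. We identify it with $I$ when transferring colours. If $|I|\le j$, its label is $\sum_{i\in I}x_i(I)$. A transversal *fits* a batch if all its nonempty subsets of size at most $j$ have the labels that the batch assigns.

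*The blocks.* For each batch we construct a family of fitting transversals over $V$, called its *blocks*, such that:

(a) every transversal of size $j$ that fits the batch lies in exactly one of its blocks;

(b) any two different blocks of one batch, and any two blocks of different batches, share at most $j$ objects.

The $x$-coordinates of the fitting transversals over $V$ form a nonempty affine space $\mathcal A$, since the label equations use disjoint sets of coordinates. Those over a $j$-set $J$ form an affine space $\mathcal A_J$, whose dimension $d$ is independent of $J$. The projection $\mathcal A\to\mathcal A_J$ is onto, because the equation for each $I\not\subseteq J$ can be satisfied by adjusting a coordinate $x_i(I)$ with $i\notin J$.

The kernels of these $\binom Kj$ projections all have codimension $d$ in the direction space of $\mathcal A$. They have a common complement. To find one, choose $d$ vectors successively, each outside the span of every single kernel together with the earlier vectors. This is possible because fewer than $|\mathbb F|$ proper subspaces cannot cover a vector space over $\mathbb F$. Translating the complement gives an affine subspace $\mathcal A'\subseteq\mathcal A$ that projects bijectively onto every $\mathcal A_J$.

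Let $\beta\in\mathbb F$ encode the batch. Its blocks are the sets $\{(i,x_i,p(i)):i\in V\}$, where $(x_i)_{i\in V}\in\mathcal A'$ and $p$ is a polynomial of degree at most $j$ whose coefficient of degree $j$ is $\beta$.

Property (a) follows from the choice of $\mathcal A'$ and interpolation. It implies (b) within one batch. Polynomials from different batches differ by a polynomial of degree exactly $j$, so they agree at no more than $j$ points. This proves the rest of (b).

*The derivation.* Define the initial structure as follows.

- A transversal of size less than $j$ whose label encodes a colour receives that colour.
- A transversal over a $j$-set $J$ whose label encodes a permutation $\theta$ receives the colour of $J$ in $X_\theta$.
- A larger set contained in a block of batch $(u,\pi)$ receives its colour in $X_\pi$. The block is unique by (b).
- All other colours are empty.

Process the rounds in increasing order. For each batch $(u,\pi)$ in the round, replay $M_\pi$ on each of its blocks. We check by induction that each block is a copy of $X_\pi$ when its turn comes.

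Its subsets of size less than $j$ start with the right colours because it fits the batch, and every earlier replay restores them. Its subsets of size greater than $j$ start with the right colours and belong to no other block.

Consider finally a transversal $T$ over a $j$-set $J$, with label $\theta$, that lies in some block. The labels of its proper subsets encode the common boundary of the structures $X_{\sigma_J^u(\theta)}|_J$. Hence in each round $u$ it fits exactly one batch, namely $(u,\sigma_J^u(\theta))$, and by (a) it lies in exactly one block of that round. Its colour initially agrees with $X_\theta$. By (4), the replay in round $u$ takes it from its colour in $X_{\sigma_J^u(\theta)}$ to its colour in $X_{\sigma_J^{u+1}(\theta)}$. So it has the required colour in every round, and after $R$ rounds it has its initial colour again.

Sets contained in no block never change. The whole derivation is therefore $(j+1)$-closed, and it begins by replaying $M$. ∎

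**Lemma 7.** *For every balanced rewrite, some nonempty derivation on a finite set ends in its first structure.*

*Proof.* Every derivation is $1$-closed, so $\mathrm{Ext}(1)$ holds. For $1\le j\le r$, Lemmas 5 and 6 show that $\mathrm{Ext}(j)$ implies $\mathrm{Ext}(j+1)$. A single application of the rewrite therefore extends to an $(r+1)$-closed derivation. Every atom mentions at most $r$ objects, so this derivation restores the entire structure. ∎
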